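# A converse of the separation theorem for partially observed stochastic partial differential equations with additive noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common numerical strategy for partially observed control computes the conditional law of the state, optimizes a plan that ignores future observations, applies the first action of the plan, and repeats. We determine when this strategy, called open-loop feedback, is optimal. Consider a stochastic reaction–diffusion equation on an interval, with distributed control, additive noise, and a reaction term $f\in C^2$ with $f',f''$ bounded. It starts from one fixed deterministic state. It is observed in white noise through a nonconstant Lipschitz $C^1$ function $g$ of finitely many spatial averages, on which the state noise is nondegenerate. We prove that open-loop feedback is optimal for all horizons and all quadratic costs tracking a reference state and a reference control if and only if $f$ is affine and $g$ is an orthogonal sum of an affine map and uniform circular motions. For linear systems that are approximately controllable in every positive time, the same condition on a Lipschitz $g$ characterizes certainty equivalence. For the heat equation with space-time white noise and arctangent sensors on eigenmodes, open-loop feedback already fails to be optimal for the standard quadratic cost.

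*2020 Mathematics Subject Classification.* 93E20, 93E11, 60G35, 60H15.

## 1. Introduction

Let $H$ and $U$ be separable Hilbert spaces and let $x_0\in H$. On a time interval $[0,T]$ we study the controlled stochastic partial differential equation (SPDE)

$$dX_t=[AX_t+F(X_t)+\mathcal Bu_t]\,dt+G\,dW_t,\qquad X_0=x_0, \tag{1.1}$$

where $W$ is a cylindrical Wiener process. The controller receives only $\int_0^t h(X_s)ds+B_t$, where $B$ is a Brownian motion in $\mathbb R^d$ and

$$h(x)=g(Cx),\qquad Cx=(\langle x,\sigma_1\rangle,\dots,\langle x,\sigma_n\rangle). \tag{1.2}$$

The elements $\sigma_j\in H$ describe where the instruments are placed, and $g$ describes how they respond.

We construct the model by a change of measure. Let $\bar X$ solve (1.1) with the same control and without noise, and put $\eta_t=h(X_t)-h(\bar X_t)$. Under a reference measure $\mathbb P$, let $Y$ be a Brownian motion in $\mathbb R^d$ independent of $W$, with augmented filtration $(\mathcal Y_t)$. For a $\mathcal Y$-progressive $U$-valued process $u$ with square integrable paths, set

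$$M_t=\exp\Big\{\int_0^t\eta_s\cdot dY_s-\frac12\int_0^t|\eta_s|^2ds\Big\},\qquad d\mathbb Q^u=M_T\,d\mathbb P .$$

Under $\mathbb Q^u$, the process $B=Y-\int\eta\,dt$ is a Brownian motion independent of $W$. Thus $Y$ is the measurement minus the term $\int h(\bar X)dt$, which the controller can compute. We subtract this term only to accommodate unbounded sensors; see Remark 3.4. The control $u$ is *admissible* if $\mathbb E^u\int_0^T|u|^2dt<\infty$.

A *quadratic tracking cost* is a functional

$$J(u)=\mathbb E^u\Big[\int_0^T\big(|Q(X_t-x^*_t)|^2+|u_t-\beta_t|^2\big)dt+|Q_T(X_T-x^*_T)|^2\Big], \tag{1.3}$$

where $Q,Q_T\in\mathcal L(H)$, and the reference state $x^*$ and reference control $\beta$ are continuous and deterministic.

Bao, Cao and Qian [2], building on [1], proposed a particle filter and stochastic gradient method for such problems. At time $s$ they replace each future control by its conditional expectation given $\mathcal Y_s$. Their iteration therefore searches among plans fixed at time $s$, and the first action of the resulting plan is applied. With exact filtering, exact optimization and continuous replanning, this is the *open-loop feedback* strategy of Dreyfus [6]. Mesh size, particle number and iteration count govern how well that strategy is computed. They do not address the following question.

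**Problem.** For which drifts $F$ and sensors $h$ is open-loop feedback optimal?

For linear dynamics, open-loop feedback coincides with certainty equivalence. It is optimal for linear sensors by the separation theorem; see Wonham [19], Curtain and Ichikawa [4], and Georgiou and Lindquist [10]. With other sensors, the control can change the quality of later observations. This is Feldbaum's dual effect [8].

In discrete time, Bar-Shalom and Tse [3] stated that certainty equivalence holds exactly when the error covariance is independent of the control. Derpich and Yüksel [5] found an error in the necessity part and gave a counterexample. Criteria of this type, including the recent one in [18], are conditions on the filter or the value function, and they do not list the sensors that satisfy them. Suboptimality is known in particular models, notably for bilinear observations [17, 13]. We know of no earlier classification in terms of the coefficients.

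We prove three results.

1. For reaction–diffusion equations satisfying (H1)–(H4) below, with a nonconstant sensor, open-loop feedback is optimal for all costs (1.3) exactly when the reaction term is affine and the sensor is a helix (Theorem 2.5).
2. For linear systems satisfying (H1)–(H3) that are approximately controllable in every positive time, helices are exactly the sensors for which certainty equivalence holds for all costs (1.3) (Theorem 2.6).
3. In the heat equation example of [2], with the sensors placed on eigenfunctions, open-loop feedback is not optimal for the cost used there (Theorem 6.1).

Sufficiency rests on the familiar fact that a known phase can be removed from a quadrature measurement. The substance is necessity. Since the initial state is a single fixed point, we cannot test optimality on conditional laws of our choosing. We first derive a quartic identity for the laws that the filter actually reaches. We then rewrite it using four independent copies of the state, as in the replica method, and use quadratic variation to recover enough of the positions of these copies. That step adapts the frequency saturation argument of Duca and Nersesyan [7, Proposition 2.5].

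Section 2 gives the assumptions and main results, and Section 3 treats helical sensors. Section 4 derives the identities forced by optimality, and Section 5 solves them. Section 6 contains the example.

## 2. Preliminaries and main results

### 2.1. Notation and assumptions

We write $K$ for a generic constant and $\|\cdot\|$ for the supremum norm on $[0,T]$.

**Assumption 2.1.** The following conditions hold throughout.

- **(H1)** $A$ generates a $C_0$-semigroup $S$, the operators $\mathcal B$ and $G$ are bounded, and $Z_t=\int_0^tS(t-s)G\,dW_s$ has continuous paths in $H$.
- **(H2)** $F$ is Lipschitz and Gâteaux differentiable, and $(x,v)\mapsto\nabla F(x)v$ is continuous.
- **(H3)** $g:\mathbb R^n\to\mathbb R^d$ is Lipschitz and $CGG^*C^*$ is invertible. Either all $\sigma_j$ belong to $D(A^*)$, or $A$ is self-adjoint and nonpositive.

After a linear change of variables in $\mathbb R^n$, we take $CGG^*C^*=I$. Solutions are understood in the mild sense. Along a path $X$, we denote by $\mathcal J(t,s)$ the evolution operator of $A+\nabla F(X_t)$.

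Gronwall's inequality gives $\|X-\bar X\|+\|\eta\|\le K\|Z\|$, uniformly in $u$. Hence $M$ is a martingale, and $B$ is a $\mathbb Q^u$-Brownian motion, in the filtration $\sigma(W)\vee\mathcal Y_t$. The variable $\Xi=1+\|Z\|$ has Gaussian tails and has the same law under every $\mathbb Q^u$.

We write $\hat\chi_t=\mathbb E^u[\chi\mid\mathcal Y_t]$, and $\operatorname{Cov}_t$ for the conditional covariance. With the innovation $\nu=Y-\int\hat\eta\,dt$, the filtering formula [9] for a $\sigma(W)$-measurable $\chi$ with finite moments reads

$$\hat\chi_t=\hat\chi_s+\int_s^t\operatorname{Cov}_\tau(\chi,\eta_\tau)\,d\nu_\tau. \tag{2.1}$$

Girsanov's theorem and Pinsker's inequality give

$$\|\mathbb Q^u-\mathbb Q^{u'}\|_{TV}^2\le \mathbb E^u\int_0^T|\eta_t-\eta'_t|^2dt. \tag{2.2}$$

**Lemma 2.2.** *Let $\mathbb Q_k\sim\mathbb Q$ converge to $\mathbb Q$ in total variation. Suppose that $\chi_k-\chi_k'\to0$ in probability, and that $\mathbb E^{\mathbb Q_k}|\chi_k|^2+\mathbb E^{\mathbb Q}|\chi'_k|^2$ is bounded. Then, for arbitrary $\sigma$-fields $\mathcal H_k$,*

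$$\mathbb E^{\mathbb Q_k}[\chi_k\mid\mathcal H_k]-\mathbb E^{\mathbb Q}[\chi'_k\mid\mathcal H_k]\to0\quad\text{in probability.}$$

*Proof.* The densities $L_k=d\mathbb Q_k/d\mathbb Q$ tend to $1$ in $L^1(\mathbb Q)$. For every event $\Gamma$ we have $\mathbb E^{\mathbb Q}[|\chi_k|L_k\mathbf 1_\Gamma]\le K\mathbb Q_k(\Gamma)^{1/2}$. Thus $\chi_kL_k-\chi_k'$ is uniformly integrable and tends to $0$ in $L^1(\mathbb Q)$. Now apply Bayes' formula. ∎

When all moments are bounded, a second application of the lemma lets us pass to the limit in expectations of products of conditional expectations.

### 2.2. A reference example

Our principal model is the reaction–diffusion equation

$$dX_t=[\Delta X_t+f(X_t)+u_t]\,dt+G\,dW_t$$

on a bounded interval $\mathcal O$. It corresponds to the following additional assumption.

- **(H4)** $H=U=L^2(\mathcal O)$, $\mathcal B=I$, and $A$ is the Dirichlet or Neumann Laplacian. Moreover $F(x)=f\circ x$, where $f\in C^2(\mathbb R)$ has $f',f''$ bounded, and $g\in C^1$.

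Conditions (H1) and (H2) then hold for every bounded $G$. The noise may be white or colored in space, or consist of finitely many Brownian motions, provided $CGG^*C^*$ is invertible.

### 2.3. Main results

**Definition 2.3.** An admissible control $u$ is an *open-loop feedback control* if, for almost every $s$, there is a $\mathcal Y_s$-measurable continuous path $v^s:[s,T]\to U$ such that, almost surely:

- $v^s$ minimizes the expected cost on $[s,T]$ among deterministic controls, when the state at time $s$ has the conditional law of $X_s$ given $\mathcal Y_s$;
- $u_s=v^s_s$.

We say that open-loop feedback *is optimal* for a cost if some such $u$ minimizes it over all admissible controls.

**Definition 2.4.** The map $g$ is *helical* if it is a finite sum

$$g(z)=c+Lz+\sum_{k}\big(p_k\cos(\omega_k\cdot z)+q_k\sin(\omega_k\cdot z)\big), \tag{2.3}$$

where $L$ is linear, $|p_k|=|q_k|$, and the vectors $p_1,q_1,p_2,q_2,\dots$ are orthogonal to one another and to the range of $L$.

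Necessity will require only the *one-mode costs*

$$J(u)=\mathbb E^u\Big[\int_0^T|u_t-\beta_t|^2dt+\varepsilon\Phi(X_T)\Big],\qquad \Phi(x)=(\langle\ell,x\rangle-r)^2, \tag{2.4}$$

with $0<\varepsilon\le1$, $\ell\in H\setminus\{0\}$, $r\in\mathbb R$ and $\beta$ continuous.

**Theorem 2.5.** *Assume (H1)–(H4), let $g$ be nonconstant, and fix $x_0\in H$. The following are equivalent.*

1. *Open-loop feedback is optimal for every horizon and every cost (1.3).*
2. *Along some sequence of horizons tending to $0$, it is optimal for every cost (2.4).*
3. *$f$ is affine and $g$ is helical.*

**Theorem 2.6.** *Assume (H1)–(H3) with $F=0$, and fix $x_0\in H$. Suppose that $(A,\mathcal B)$ is approximately controllable in every positive time. There is $T_0>0$ such that the following are equivalent.*

1. *Open-loop feedback, which here is certainty equivalence, is optimal for every horizon and every cost (1.3).*
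2. *For one horizon $T\le T_0$, it is optimal for every cost (2.4).*
3. *$g$ is helical.*

The controllability hypothesis holds for every controllable pair of matrices. A scalar helical map is affine, so no nonconstant bounded scalar sensor satisfies the equivalent conditions of either theorem.

## 3. Helical sensors

The next lemma is a local form of the classical description of screw lines by von Neumann and Schoenberg [14]. Write $\Delta_vg(a)=g(a+v)-g(a)$.

**Lemma 3.1.** *A continuous map $g$ is helical if and only if $|\Delta_vg(a)|$ is independent of $a\in\mathbb R^n$ for all sufficiently small $v$. In that case there are orthogonal matrices $O(a)$, smooth in $a$, such that*

$$g(z+a)-g(a)=O(a)\big(g(z)-g(0)\big). \tag{3.1}$$

*Proof.* Formula (2.3) implies (3.1), and hence the distance property.

Conversely, let $\mathcal N_\delta$ be the ball of radius $\delta$ about $0$. Choose $\delta$ so small that the distance property holds for $|v|<2\delta$, and that the affine hull $\mathcal A$ of $g(\mathcal N_\rho)$ is the same for all $\rho\le\delta$. For each $a$, the map $g(z)\mapsto g(z+a)$, $z\in\mathcal N_\delta$, extends uniquely to an affine isometry $\iota_a:\mathcal A\to\mathbb R^d$.

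If $|a'|<\delta/2$, evaluation on $g(\mathcal N_{\delta/2})$ gives $\iota_{a'}\mathcal A=\mathcal A$ and $\iota_{a+a'}=\iota_a\iota_{a'}$. Therefore $\iota$ is a continuous action of $\mathbb R^n$ on $\mathcal A$, and $g(a)=\iota_ag(0)$.

The linear parts form an orthogonal representation of $\mathbb R^n$. It splits into a fixed subspace and planes on which it acts by $e^{i\omega\cdot a}$ with $\omega\ne0$. The component of $g-g(0)$ in the fixed subspace is additive, hence linear. Its component $\gamma$ in one of the planes satisfies $\gamma(a+a')=\gamma(a)+e^{i\omega\cdot a}\gamma(a')$. Symmetry in $a,a'$ makes $\gamma(a)$ a constant multiple of $e^{i\omega\cdot a}-1$. This is (2.3). ∎

For the rest of this section, let $F$ be affine. We absorb its linear part into $A$, so that $X=\bar X+Z$. The standard completion of squares [11] gives

$$J(u)=J_0+\mathbb E^u\int_0^T|u_t-\alpha_t+\mathcal B^*P_tX_t|^2dt \tag{3.2}$$

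for every admissible $u$. Here $P$ is the bounded, strongly continuous solution of the Riccati equation, $\alpha$ is continuous and deterministic, and $J_0$ is independent of $u$. Applying the same identity to deterministic controls on $[s,T]$, we see that open-loop feedback means

$$u_t=\alpha_t-\mathcal B^*P_t\hat X_t. \tag{3.3}$$

**Lemma 3.2.** *Two processes satisfying (3.3) on $[0,s]$ coincide there. This remains true if $(\mathcal Y_t)$ is replaced by any filtration, independent of $W$, in which $Y$ is a Brownian motion.*

*Proof.* We localize as in [12]. Mark the second solution by a prime and put $\rho_t(\chi)=\mathbb E^{\mathbb P}[\chi M_t\mid\mathcal Y_t]$. Let $\tau_R$ be the first time that one of

$$|\bar X_t|,\quad \rho_t(\Xi^2),\quad 1/\rho_t(1),$$

or one of their primed versions, exceeds $R$. We use Bayes' formula, the inequality $|M-M'|\le(M+M')|\log(M/M')|$, and Cauchy–Schwarz. On $\{t<\tau_R\}$ they give

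$$|\hat Z_t-\hat Z'_t|^2\le K_R\,\mathbb E^{\mathbb P}\big[(M_t+M'_t)\log^2(M_t/M'_t)\mid\mathcal Y_t\big].$$

Under $\mathbb Q^u$ we have $\log(M/M')=\int(\eta-\eta')\cdot dB+\frac12\int|\eta-\eta'|^2dt$, and the symmetric formula holds under $\mathbb Q^{u'}$. Also $|\eta-\eta'|\le K|\bar X-\bar X'|$, and $\rho_t(1),\rho'_t(1)\le R$ before $\tau_R$. Hence

$$\mathbb E^{\mathbb P}\big[\mathbf 1_{t<\tau_R}|\hat Z_t-\hat Z'_t|^2\big]\le K_R\int_0^t\mathbb E^{\mathbb P}\big[\mathbf 1_{\tau<\tau_R}|\bar X_\tau-\bar X'_\tau|^2\big]d\tau .$$

By (3.3), $|\bar X_t-\bar X'_t|^2\le K\int_0^t|\hat Z-\hat Z'|^2d\tau$. Apply Gronwall's inequality and let $R\to\infty$. ∎

**Proposition 3.3.** *If $F$ is affine and $g$ is helical, open-loop feedback is optimal for every cost (1.3).*

*Proof.* For an admissible $u$, put $\tilde Y=\int O(C\bar X)^*dY$. This is a $\mathbb P$-Brownian motion independent of $W$. By (3.1), $M$ is a functional of $(Z,\tilde Y)$ that does not depend on $u$. Thus $\hat Z_t=m_t(\tilde Y)$ for a fixed progressive functional $m$, and the $\mathbb Q^u$-law of $(Z,\tilde Y)$ is independent of $u$. By (3.2), $J(u)$ equals a constant plus

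$$\mathbb E^u\int_0^T|u-\alpha+\mathcal B^*P\hat X|^2dt .$$

It remains to solve (3.3). Substituting $u=\alpha-\mathcal B^*P(\bar X+m(\tilde Y))$ into the equation for $\bar X$ defines a progressive functional $\bar X[\tilde Y]$. Consider the equation

$$d\tilde Y=O(C\bar X[\tilde Y])^*dY,\qquad \tilde Y_0=0.$$

It has a weak solution: start from a Brownian motion $\tilde Y$ and define $Y=\int O(C\bar X[\tilde Y])\,d\tilde Y$. Lemma 3.2 gives pathwise uniqueness. By the Yamada–Watanabe theorem [16, Theorem IX.1.7], the solution is strong. The resulting control is admissible because $\mathbb E^u|\hat Z_t|^2\le\mathbb E^u\Xi^2$. ∎

**Remark 3.4.** If $h$ is bounded, as in [2], all our results also hold with $\eta=h(X)$. In Proposition 3.3, one first subtracts from $Y$ the deterministic drift $ct$ given by (2.3). The other proofs use only bounds that remain valid for this $\eta$.

## 4. Identities forced by optimality

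For a bounded measurable $b:[0,T]\to H$, let $X^{[b]}$ solve

$$dX^{[b]}=[AX^{[b]}+F(X^{[b]}+b)]dt+G\,dW,\qquad X^{[b]}_0=x_0,$$

and let $\bar X^{[b]}$ be its noiseless version. Define $\mathbb Q^{[b]}$ by using $\eta^{[b]}=h(X^{[b]}+b)-h(\bar X^{[b]}+b)$. If $b_t=\int_0^tS(t-s)\mathcal B\beta_sds$, then $X^{[b]}+b$ and $\mathbb Q^{[b]}$ are the state and the measure of the deterministic control $\beta$. Put

$$c_1(a)=\operatorname{Cov}^{[b]}_T\big(\langle\ell,X^{[b]}_T\rangle,\ h(X^{[b]}_T+a)\big)\in\mathbb R^d,\qquad a\in H.$$

By (2.1), $|c_1(a)|^2$ measures the rate of learning about $\langle\ell,X\rangle$ after the state is displaced by $a$. We call the system *neutral at horizon $T$* if, for every step function $b$ and every $\ell\in H$, the function $a\mapsto|c_1(a)|^2$ is almost surely constant.

### 4.1. Linear systems

**Proposition 4.1.** *In the setting of Theorem 2.6, suppose that open-loop feedback is optimal for all costs (2.4) with horizon $T$. Then the system is neutral at horizon $T$.*

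*Proof.* Fix $\ell\ne0$ and set

$$\chi=\langle\ell,Z_T\rangle,\qquad k_t=\mathcal B^*S(T-t)^*\ell,\qquad \kappa_t=\int_t^T|k|^2d\tau,\qquad \varpi_t=\frac{\varepsilon}{1+\varepsilon\kappa_t}.$$

Controllability gives $\kappa_t>0$ for $t<T$. For each $\beta$, let $r$ be the value of $\langle\ell,\bar X_T\rangle$ under the control $\beta$. The terminal error is then $\chi+\int_0^T\langle k,u-\beta\rangle dt$. Since $\dot\varpi=\varpi^2|k|^2$ and $\varpi_T=\varepsilon$, completion of squares gives

$$J_\beta(u)=\text{const}+\mathbb E^u\int_0^T\Big|u_t-\beta_t+\varpi_tk_t\Big(\hat\chi_t+\int_0^t\langle k,u-\beta\rangle d\tau\Big)\Big|^2dt+\mathbb E^u\int_0^T\varpi_t^2|k_t|^2(\chi-\hat\chi_t)^2dt .$$

Let $u^\beta$ be the optimal open-loop feedback control. It makes the first integrand vanish.

Fix $s<T$ and $\Gamma\in\mathcal Y_s$, and define

$$e(\beta)=\int_s^T\varpi_t^2|k_t|^2\,\mathbb E^{u^\beta}\big[\mathbf 1_\Gamma(\chi-\hat\chi_t)^2\big]dt .$$

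If $\beta=\beta'$ on $[0,s]$, then $u^\beta=u^{\beta'}$ there by Lemma 3.2. Hence $\mathbf 1_\Gamma u^{\beta'}+\mathbf 1_{\Gamma^c}u^\beta$ is admissible. Comparing it with $u^\beta$ in $J_\beta$ gives

$$e(\beta)-e(\beta')\le K\int_0^T|\beta-\beta'|^2dt .$$

Divide the segment from $\beta$ to $\beta'$ into $N$ equal pieces, sum these inequalities, and let $N\to\infty$. By symmetry, $e(\beta)=e(\beta')$.

Optimality also gives $\mathbb E^{u^\beta}\int|u^\beta-\beta|^2dt\le J_\beta(\beta)=O(\varepsilon)$. Divide $e$ by $\varepsilon^2$ and let $\varepsilon\to0$. By (2.2) and Lemma 2.2, the quantity

$$\int_s^T|k_t|^2\,\mathbb E^{[b]}\big[\mathbf 1_\Gamma(\chi-\hat\chi_t)^2\big]dt \tag{4.1}$$

is the same for the paths $b,b'$ generated by $\beta,\beta'$.

Such paths approximate every step function in measure. Indeed, take a fine partition containing $s$. In a small initial part of each interval, steer close to the desired value with a continuous, compactly supported control, and then use zero control. Step functions that agree on $[0,s]$ are approximated using controls that agree there. Since $|\eta^{[b]}-\eta^{[b']}|\le K\min(\|Z\|,|b-b'|)$, the equality of (4.1) extends to any two step functions that agree on $[0,s]$. By (2.1) and Fubini's theorem, these two functions also give the same value of

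$$\int_s^T\kappa_\tau\,\mathbb E^{[b]}\big[\mathbf 1_\Gamma|\operatorname{Cov}^{[b]}_\tau(\chi,\eta_\tau^{[b]})|^2\big]d\tau. \tag{4.2}$$

Now fix $b$ and $\Gamma\in\mathcal Y_{s_0}$ with $s_0<T$. Replace $b$ by the constant $a$ on $(s,T]$, divide (4.2) by $\int_s^T\kappa\,d\tau$, and let $s\uparrow T$. By (2.2), Lemma 2.2 and martingale convergence, the limit is $\mathbb E^{[b]}[\mathbf 1_\Gamma|c_1(a)|^2]$. This limit is therefore independent of $a$. The events $\Gamma$ form an algebra generating $\mathcal Y_T$, and $c_1$ is continuous. Neutrality follows. ∎

### 4.2. Reaction–diffusion equations

For a nonlinear drift we cannot complete squares. Instead, we compare the first-order conditions of the control and of its plans. This also yields a second identity, which involves

$$c_2(a)=\operatorname{Cov}^{[b]}_T\Big(\int_{\mathcal O}\ell^2f'(X^{[b]}_T+a),\ h(X^{[b]}_T+a)\Big).$$

**Proposition 4.2.** *Assume (H4), and suppose that open-loop feedback is optimal for all costs (2.4) with horizon $T$. For every step function $b$ and every $\ell$, both $|c_1(a)|^2$ and $c_1(a)\cdot c_2(a)$ are almost surely constant in $a$.*

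*Proof.* **Step 1: derivatives and bounds.** For fixed $W$, the gradient of $\Phi(X_T)$ with respect to the control is $p_t=\mathcal J(T,t)^*\nabla\Phi(X_T)$.

Fix $w\in L^\infty(\mathcal O)$ and $s<T$, and put $\dot X_t=\mathcal J(t,s)w$. This is bounded in $L^\infty(\mathcal O)$, because the heat semigroup contracts that space and $f'$ is bounded. The gradient of $\langle p_s,w\rangle=\langle\nabla\Phi(X_T),\dot X_T\rangle$ with respect to the control on $[s,T]$ is

$$\dot p_t=\mathcal J(T,t)^*\nabla^2\Phi\,\dot X_T+\int_t^T\mathcal J(\tau,t)^*\big[f''(X_\tau)p_\tau\dot X_\tau\big]d\tau. \tag{4.3}$$

Both $p_t$ and $\dot p_t$ are bounded by $K(1+|X_T|)$. By dominated convergence, they depend continuously on the path $X$.

Let $u=\beta+\varepsilon\phi$ be an optimal open-loop feedback control, with plans $v^s=\beta+\varepsilon\psi^s$. Let $X^s$ and $p^s$ correspond to following $u$ until time $s$ and $v^s$ afterwards. They are $\sigma(W)\vee\mathcal Y_s$-measurable. The first-order condition for the plan is

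$$\psi^s_t=-\tfrac12\mathbb E^u[p^s_t\mid\mathcal Y_s],\qquad\text{and}\qquad \phi_s=\psi^s_s. \tag{4.4}$$

The expected terminal cost of $v^s$ is at most that of the plan $\beta$. Since $|\nabla\Phi|^2\le K\Phi$, it follows that

$$\sup_t|\psi_t^s|\le K\Big(\mathbb E^u[\Xi^2\mid\mathcal Y_s]^{1/2}+\int_0^s|\phi|\,d\tau\Big).$$

By the inequalities of Gronwall and Doob, the essential suprema of $|\phi|$ and $|\psi^s|$ have all $\mathbb Q^u$-moments bounded uniformly in $\varepsilon$.

**Step 2: the maximum principle.** Perturb $u$ by $\theta\gamma_tw$, where $\gamma$ is bounded, scalar and $\mathcal Y$-progressive. The change in $\eta$ is at most $K|\theta|$, so the likelihood ratio is differentiable at $\theta=0$ in every $L^q(\mathbb Q^u)$, $q<\infty$. Its derivative is $\int_0^T\gamma_sN^sds$, where

$$N^s=\int_s^T\dot\eta_\tau\cdot dB_\tau,\qquad \dot\eta_\tau=\nabla h(X_\tau)\mathcal J(\tau,s)w-\nabla h(\bar X_\tau)\bar{\mathcal J}(\tau,s)w,$$

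and $\bar{\mathcal J}$ is taken along $\bar X$. Optimality gives, for almost every $s$,

$$\mathbb E^u\Big[\langle2\phi_s+p_s,w\rangle+\Big(\Phi(X_T)+\varepsilon\int_s^T|\phi|^2dt\Big)N^s\,\Big|\,\mathcal Y_s\Big]=0 .$$

The variable $N^s$ has mean zero given $\sigma(W)\vee\mathcal Y_s$, so we may subtract $\Phi(X^s_T)N^s$. Using (4.4), we obtain for $\Gamma\in\mathcal Y_s$

$$\mathbb E^u\Big[\mathbf 1_\Gamma\Big\{\frac{\langle p_s-p^s_s,w\rangle}{\varepsilon}+\Big(\frac{\Phi(X_T)-\Phi(X^s_T)}{\varepsilon}+\int_s^T|\phi|^2dt\Big)N^s\Big\}\Big]=0. \tag{4.5}$$

**Step 3: the limit $\varepsilon\to0$.** We let $\varepsilon\to0$ along a sequence. By Step 1 and (2.2), $\mathbb Q^u\to\mathbb Q^\beta$ in total variation, and the states converge uniformly in probability. From now on, unmarked objects belong to the deterministic control $\beta$. Put

$$\tilde p_t=p_t-\mathbb E[p_t\mid\mathcal Y_s],\qquad q_t=\mathbb E[\tilde p_t\mid\mathcal Y_t].$$

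By (4.4) and Lemma 2.2, $\phi_t\to-\frac12\hat p_t$ and $\phi_t-\psi^s_t\to-\frac12q_t$ in probability, for almost every $t$.

Write the two quotients in (4.5) as integrals of their gradients along the segment from $v^s$ to $u$. Their limits are $-\frac12\int_s^T\langle\dot p,q\rangle dt$ and $-\frac12\int_s^T\langle p,q\rangle dt$. The moment bounds allow passage to the limit in the expectation. The term $|\mathbb E[p_t\mid\mathcal Y_s]|^2N^s$ has conditional mean zero and drops out. We are left with

$$\mathbb E\Big[\mathbf 1_\Gamma\int_s^T\Big\{\langle\dot p_t,q_t\rangle+\langle\tilde p_t-\tfrac12q_t,q_t\rangle N^s\Big\}dt\Big]=0 \tag{4.6}$$

for almost every $s$.

**Step 4: the limit $s\uparrow T$.** Write $p=2(p^{(1)}-rp^{(2)})$, where $p^{(1)}$ and $p^{(2)}$ correspond to the terminal functions $\frac12\langle\ell,x\rangle^2$ and $\langle\ell,x\rangle$. Let $I_{ij}$ be the left side of (4.6) with $p^{(i)}$ used in the first argument of each inner product and $p^{(j)}$ in the second. Using three values of $r$, we get for almost every $s$

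$$I_{11}=0,\qquad I_{12}+I_{21}=0. \tag{4.7}$$

Put $\delta=T-s$, $\Theta_1(x)=\langle\ell,x\rangle\ell$ and $\Theta_2(x)=f'(x)\ell$, and let $\partial_w$ denote the derivative in direction $w$. Duhamel's formula and (4.3) give

$$p_t^{(1)}=\Theta_1(X_T)+o(1),\qquad p_t^{(2)}=S(T-t)\ell+(T-t)\big(\Theta_2(X_T)+o(1)\big),$$

$$\dot p_t^{(i)}=(T-t)^{i-1}\big(\partial_w\Theta_i(X_T)+o(1)\big).$$

The errors tend to zero in every moment as $\delta\to0$, uniformly for $t\in[s,T]$. The deterministic term $S(T-t)\ell$ does not contribute to $\tilde p$ or $q$.

By (2.1), $q^{(j)}_t=\int_s^t\operatorname{Cov}_\tau(p^{(j)}_t,\eta_\tau)d\nu_\tau$. Thus $q_t^{(j)}=O(\delta^{j-1/2})$ and $N^s=O(\delta^{1/2})$ in every moment. Two terms therefore contribute only $O(\delta^{i+j+1/2})$ to $I_{ij}$. One is $\langle q^{(i)},q^{(j)}\rangle N^s$. The other is the error made by replacing $d\nu$ with $dB$ in $\langle\tilde p^{(i)},q^{(j)}\rangle N^s$. Since $\tilde p_t$ is $\sigma(W)\vee\mathcal Y_s$-measurable, Itô's isometry shows that the rest of $I_{ij}$ equals

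$$\int_s^T\!\!\int_s^t\mathbb E\Big[\mathbf 1_\Gamma\Big\langle\operatorname{Cov}_\tau(\dot p_t^{(i)},\eta_\tau)+\tilde p^{(i)}_t\otimes\dot\eta_\tau,\ \operatorname{Cov}_\tau(p_t^{(j)},\eta_\tau)\Big\rangle\Big]d\tau\,dt,$$

with the inner product of $H\otimes\mathbb R^d$.

Fix $\Gamma\in\mathcal Y_{s_0}$ with $s_0<T$, and set $\mathbf c_i(a)=\operatorname{Cov}_T(\Theta_i(X_T+a),h(X_T+a))$. The second term of $\dot\eta$ is now deterministic, so martingale convergence gives

$$I_{ij}=\Big(\mathbb E\big[\mathbf 1_\Gamma\langle\partial_w\mathbf c_i(0),\mathbf c_j(0)\rangle\big]+o(1)\Big)\int_s^T(t-s)(T-t)^{i+j-2}dt .$$

By (4.7), almost surely

$$\partial_w|\mathbf c_1|^2(0)=\partial_w\langle\mathbf c_1,\mathbf c_2\rangle(0)=0. \tag{4.8}$$

**Step 5: displacements.** Let $b\in C^1([0,T];D(A))$ with $b_0=0$, and take $\beta=\dot b-Ab$. Then (4.8) says that $\partial_w|c_1|^2$ and $\partial_w(c_1\cdot c_2)$ vanish at $a=b_T$.

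Given a step function and any $a\in H$, choose such smooth paths converging to the step function in $L^2(0,T;H)$, with endpoints converging to $a$. The corresponding $X^{[b]}$ converge uniformly. By (2.2) and Lemma 2.2, both derivatives vanish at $a$ for the step function. Countable dense sets of $a$ and $w$, together with continuity in $a$, complete the proof. ∎

## 5. Classification of neutral sensors

**Theorem 5.1.** *Under (H1)–(H3), there is $T_0>0$ such that neutrality at one horizon $T\le T_0$ implies that $g$ is helical.*

We prove this through four lemmas. We take $T_0\le1$ and decrease it finitely many times. The constants $K$ in this section do not depend on $T$.

Let $X^1,\dots,X^4$ be independent copies of the uncontrolled state, driven by $W^1,\dots,W^4$, with corresponding $Z^j$ and $\eta^j$. Put

$$\zeta^j_t=C(X^j_t-\bar X_t),\qquad \boldsymbol\zeta=(\zeta^1,\dots,\zeta^4),\qquad \Lambda=\exp\int_0^T\sum_{i<j}\eta^i_t\cdot\eta^j_t\,dt .$$

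Let $\mathcal G$ be the completed $\sigma$-field generated by the sums $\sum_{j=1}^4g(\zeta^j_t+y)$, for $t\le T$ and $y\in\mathbb R^n$. For $\lambda,\lambda',a\in\mathbb R^n$ and $z\in(\mathbb R^n)^4$, define

$$\mathsf g_a(z)=\big(g(z^1+a)-g(z^2+a)\big)\cdot\big(g(z^3+a)-g(z^4+a)\big),$$

$$\Psi(z)=\big(\lambda\cdot(z^1-z^2)\big)\big(\lambda'\cdot(z^3-z^4)\big)\big(\mathsf g_a(z)-\mathsf g_0(z)\big).$$

We have $\Lambda\le\exp(KT\sum_j\|Z^j\|^2)$. By Fernique's theorem, this bound is square integrable when $T_0$ is small.

**Lemma 5.2.** *Neutrality at horizon $T\le T_0$ implies $\mathbb E[\Psi(\boldsymbol\zeta_T)\Lambda\mid\mathcal G]=0$.*

*Proof.* Take $\ell=C^*\lambda$ and polarize in $\lambda$. A covariance is half the expected product of the differences of two independent copies. Bayes' formula therefore turns neutrality into

$$\mathbb E_{W^1,\dots,W^4}\Big[\Psi(\boldsymbol\zeta^{[b]}_T)\prod_{j=1}^4M_T^{[b],j}\Big]=0\quad\text{for almost every }Y.$$

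Here $\boldsymbol\zeta^{[b]}$ and $M^{[b],j}$ are formed from four copies of $X^{[b]}$ and a common $Y$. Multiply by the exponential martingale of $\int\theta\cdot dY$, where $\theta$ is a deterministic step function, and integrate over $Y$. This gives

$$\mathbb E\Big[\Psi(\boldsymbol\zeta_T^{[b]})\,\Lambda^{[b]}\exp\int_0^T\theta_t\cdot\sum_j\eta_t^{[b],j}dt\Big]=0 .$$

The bound on $\Lambda$ holds uniformly in $b$ and justifies Fubini's theorem.

Fix $t_1<\dots<t_k<T$. Let $b=b_i$ and $\theta=\theta_i/\delta$ on $[t_i,t_i+\delta)$, and let both vanish elsewhere. As $\delta\to0$, $X^{[b]}$ converges uniformly to the uncontrolled state. Dominated convergence gives

$$\mathbb E\Big[\Psi(\boldsymbol\zeta_T)\Lambda\exp\sum_{i=1}^k\theta_i\cdot\sum_jg(\zeta^j_{t_i}+y_i)\Big]=0,\qquad y_i=C(\bar X_{t_i}+b_i).$$

The $y_i$ are arbitrary because $C$ is onto. Uniqueness of Laplace transforms, a monotone class argument and path continuity prove the claim. ∎

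Let $\Sigma$ be the support of the distributional Fourier transform of $g$, with the origin removed. Join $\xi,\xi'\in\Sigma$ when $\xi\cdot\xi'\neq0$. The components of this graph span mutually orthogonal subspaces $V_1,\dots,V_m$. Let $V_0$ be the orthogonal complement of their sum.

**Lemma 5.3.** *There is a linear map $L:V_0\to\mathbb R^d$ such that, for $v=v_0+\dots+v_m$ with $v_c\in V_c$,*

$$\Delta_vg(a)=Lv_0+\sum_{c=1}^m\Delta_{v_c}g(a). \tag{5.1}$$

*Proof.* Suppose that each $V_c$, $c\ge1$, is orthogonal to at least one of two vectors $v,w$. Let $\varphi$ be a Schwartz function whose Fourier transform is supported in a closed ball that avoids $0$ and meets at most one of these subspaces.

The function $g*\varphi$ is bounded, since $g$ is Lipschitz and $\int\varphi=0$. It is either zero or has spectrum in a single $V_c$. In the latter case it is polynomial, hence constant, along $V_c^\perp$. In both cases $(\Delta_v\Delta_wg)*\varphi=0$.

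Thus the bounded function $\Delta_v\Delta_wg$ has spectrum in $\{0\}$, and so it is constant. The constant is zero because $\Delta_wg$ is bounded. This applies when $v\in V_c$ and $w\perp V_c$, and also when $v\in V_0$ and $w$ is arbitrary. These two cases give (5.1). ∎

If $m=0$, then $g$ is affine and hence helical, so assume $m\ge1$. By connectedness, each $V_c$, $c\ge1$, has a basis in $\Sigma$ in which every vector after the first is nonorthogonal to the span of its predecessors. Fix these bases and set

$$\vartheta=\Big(1-\max|\xi\cdot\zeta^j_t|\Big)^+,$$

where the maximum is over all basis vectors $\xi$, all $j\le4$ and all $t\le T$.

**Lemma 5.4.** *The variable $\vartheta$ is $\mathcal G$-measurable. On $\{\vartheta>0\}$, for each $c\ge1$, the unordered quadruple of projections of $\zeta_T^1,\dots,\zeta_T^4$ onto $V_c$ is $\mathcal G$-measurable.*

*Proof.* Put $U_\xi(t)=\sum_je^{i\xi\cdot\zeta^j_t}$. Let $\mathcal K$ be the set of $\xi$ for which this process is $\mathcal G$-measurable. It is symmetric and contains $0$.

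We first show that $\Sigma\subset\mathcal K$. If $\sum_jg(z^j+\cdot)=\sum_jg(\tilde z^j+\cdot)$, then the smooth function $\sum_j(e^{i\xi\cdot z^j}-e^{i\xi\cdot\tilde z^j})$ of $\xi$ annihilates the Fourier transform of $g$. It therefore vanishes on $\Sigma$. For $\xi\in\Sigma$, this makes $U_\xi(t)$ a function of $(\sum_jg(\zeta^j_t+y))_{y\text{ rational}}$. That function is Borel, because both maps of $z$ are continuous on a $\sigma$-compact space.

Next, $\zeta^j-CGW^j$ has zero quadratic variation, in probability, along dyadic partitions. If the $\sigma_i$ lie in $D(A^*)$, this process is absolutely continuous. If $A$ is self-adjoint and nonpositive, the drift convolution lies in $H^1(0,T;H)$ by the spectral theorem. The same theorem gives

$$\mathbb E\langle\sigma,Z_{t+\delta}-Z_t\rangle^2\le K\delta|\sigma|^2,$$

so the claim follows by approximating each $\sigma_i$ from $D(A)$.

The processes $CGW^j$ are independent standard Brownian motions. Consequently the quadratic covariation is

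$$[U_\xi,U_{\xi'}]_t=-(\xi\cdot\xi')\int_0^tU_{\xi+\xi'}(\tau)\,d\tau .$$

Hence

$$\xi,\xi'\in\mathcal K,\quad \xi\cdot\xi'\ne0\quad\Longrightarrow\quad\xi+\xi'\in\mathcal K. \tag{5.2}$$

As in [7], this rule generates the lattice spanned by the basis of $V_c$. First, it gives all integer multiples of each basis vector $\xi$. Suppose that the lattice $\mathcal L$ of the predecessors of $\xi$ lies in $\mathcal K$, and choose $\mu\in\mathcal L$ with $\mu\cdot\xi\ne0$. Let $\mu'\in\mathcal L$ and let $k$ be a nonzero integer. For large integers $N$, rule (5.2) lets us add $k\xi$ to $\mu'+N\mu$, and then add $-N\mu$. Thus $\mu'+k\xi\in\mathcal K$.

Each $\zeta_t^j$ defines a point of a torus, through its phases along the basis of $V_c$. We have shown that all Fourier coefficients of the empirical measure of these four points are $\mathcal G$-measurable. So that measure is $\mathcal G$-measurable for every $t$. The paths are continuous and start at $0$, so $\vartheta$ is a function of $\min\cos(\xi\cdot\zeta^j_t)$. On $\{\vartheta>0\}$, the phases determine the projections. ∎

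**Lemma 5.5.** *For small $T_0$, the measure $\mathbb E[\Lambda\vartheta;\ \boldsymbol\zeta_T\in dz]$ has a continuous density $\varrho$ that has Gaussian decay and is positive near $0$.*

*Proof.* For one copy, put $\gamma=CGW_T$ and write

$$Z_t=\tilde Z_t+\frac1T\int_0^tS(t-\tau)GG^*C^*\gamma\,d\tau .$$

Then $\tilde Z$ is centered Gaussian and independent of $\gamma\sim N(0,TI)$. For fixed $\tilde Z$,

$$\frac{\partial\zeta_T}{\partial\gamma}=\frac1T\int_0^TC\mathcal J(T,\tau)GG^*C^*d\tau .$$

For small $T_0$, this matrix is within $1/2$ of $I$ on every path. So $\gamma\mapsto z=\zeta_T$ is a $C^1$ diffeomorphism of $\mathbb R^n$, and

$$|z|\le\tfrac32|\gamma|+K\|\tilde Z\|,\qquad |\gamma|\le2|z|+K\|\tilde Z\|.$$

Make this change of variables in all four copies. It expresses $\varrho(z)$ as the expectation, over $\tilde Z^1,\dots,\tilde Z^4$, of a function continuous in $z$. Decrease $T_0$ so that $KT-1/(2T)\le-T$. That function is then bounded by a $T$-dependent constant times

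$$\exp\Big(KT\sum_j\|\tilde Z^j\|^2-\frac T5|z|^2\Big).$$

For small $T_0$ this is integrable, by Jensen's inequality and Fernique's theorem. Continuity and decay follow.

Finally, $\|\zeta^j\|\le K(|z^j|+\|\tilde Z^j\|)$, and a centered Gaussian measure charges every ball about $0$. For small $z$, therefore, $\vartheta>0$ with positive probability, and $\varrho(z)>0$. ∎

*Proof of Theorem 5.1.* Write $z=y+z_0$, where $z_0\in V_0^4$ and $y\in(V_0^\perp)^4$. Put

$$\bar\Psi(y)=\int_{V_0^4}(\Psi\varrho)(y+z_0)\,dz_0 .$$

This function is continuous by Lemma 5.5. Consider the finite group that permutes the four copies separately in each of $V_1,\dots,V_m$. By Lemmas 5.2 and 5.4, $\bar\Psi$ is orthogonal to every bounded function invariant under this group. Hence

$$\bar\Psi\ \text{sums to zero over every orbit.} \tag{5.3}$$

We apply (5.3) to two orbits on which $\Psi$ has a constant sign. Fix $a$, and take $v,w$ below small enough for the positivity in Lemma 5.5.

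First, let $v\in V_c$, $c\ge1$, and $y=(v,0,0,0)$. Choose

$$\lambda=v,\qquad \lambda'=L^*\big(\Delta_vg(a)-\Delta_vg(0)\big)\in V_0.$$

If $v$ occupies the third or fourth place, then $\Psi=0$. Otherwise (5.1) gives $\Psi=|v|^2(\lambda'\cdot(z_0^3-z_0^4))^2$. By (5.3), $\lambda'=0$. Thus

$$L^*\Delta_vg(a)\ \text{is independent of }a. \tag{5.4}$$

Second, let $v\in V_c$ and $w\in V_{c'}$ with $c,c'\ge1$, where either $c\ne c'$ or $v=w$. Take $y=(v,0,w,0)$, $\lambda=v$ and $\lambda'=w$. On this orbit, $\Psi$ vanishes unless $v$ occupies one of the first two places and $w$ one of the last two. In that case (5.1) and (5.4) give

$$\Psi=|v|^2|w|^2\big(\Delta_vg(a)\cdot\Delta_wg(a)-\Delta_vg(0)\cdot\Delta_wg(0)\big).$$

By (5.3), $\Delta_vg(a)\cdot\Delta_wg(a)$ is independent of $a$.

Now expand the squared norm of (5.1). For all small $v\in\mathbb R^n$, every term is independent of $a$. By Lemma 3.1, $g$ is helical. ∎

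*Proof of Theorem 2.6.* Take $T_0$ from Theorem 5.1. Statement 1 implies statement 2. Proposition 4.1 and Theorem 5.1 show that 2 implies 3. Proposition 3.3 shows that 3 implies 1. ∎

*Proof of Theorem 2.5.* By Proposition 3.3, it suffices to show that 2 implies 3. Proposition 4.2 and Theorem 5.1 show that $g$ is helical. By (3.1), $\nabla g^*\nabla g$ is a constant matrix, and it is nonzero because $g$ is nonconstant. Put

$$\Upsilon=GG^*C^*\,\nabla g^*\nabla g\,CGG^* .$$

This operator is nonnegative, and it is nonzero because $C\Upsilon C^*=\nabla g^*\nabla g$. Choose $\ell\in L^\infty(\mathcal O)$ with $\langle\Upsilon\ell,\ell\rangle>0$.

We use the second identity of Proposition 4.2 with $b=0$, and let $T\to0$. For a Lipschitz $C^1$ function $\varphi$ on $H$, the Clark–Ocone formula [15] reads

$$\varphi(X_T)-\mathbb E\varphi(X_T)=\int_0^T\big\langle\mathbb E[G^*\mathcal J(T,t)^*\nabla\varphi(X_T)\mid\mathcal F^W_t],dW_t\big\rangle .$$

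The right side equals $\langle G^*\nabla\varphi(x_0),W_T\rangle+o(\sqrt T)$ in $L^4$. Apply this to the translates by $a$ of $\langle\ell,\cdot\rangle$, of the components of $h$, and of $x\mapsto\int\ell^2f'(x)$. The gradient of the last function is $\ell^2f''(x)$.

As $T\to0$, the measure $M_T\mathbb P$ tends to $\mathbb P$ in total variation. Under $\mathbb P$, the uncontrolled state is independent of $Y$. Lemma 2.2 therefore gives

$$T^{-2}c_1(a)\cdot c_2(a)\longrightarrow\int_{\mathcal O}(\Upsilon\ell)\,\ell^2f''(x_0+a)\quad\text{in probability.}$$

The limit must be independent of $a\in H$.

Since $\langle\Upsilon\ell,\ell\rangle>0$, the function $(\Upsilon\ell)\ell^2$ has nonzero integral over some Borel set $\mathcal O'$. Taking $x_0+a=\theta\mathbf 1_{\mathcal O'}$ with $\theta\in\mathbb R$, we find that $f''$ is constant. As $f'$ is bounded, $f''=0$. ∎

## 6. An example

The preceding theorems concern a family of costs. For saturating sensors on eigenmodes, one cost is enough.

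Let $\Delta$ be the Dirichlet Laplacian on $\mathcal O$, with orthonormal eigenfunctions $e_j$ and eigenvalues $-\lambda_j$. Let $\varsigma>0$, and consider

$$dX_t=[\Delta X_t+u_t]dt+\varsigma\,dW_t,\qquad h^j(x)=g_0(\langle x,e_j\rangle),\quad j\le d,$$

where $W$ is cylindrical on $L^2(\mathcal O)$. The cost is

$$J(u)=\mathbb E^u\Big[\int_0^T(|X_t|^2+|u_t|^2)dt+|X_T|^2\Big].$$

For $g_0=\arctan$, this is the model of [2, Example 5.1] with $\sigma_j=e_j$.

**Theorem 6.1.** *Suppose that $g_0\in C_b^3(\mathbb R)$, that $g_0'>0$, and that $g_0'$ is strictly decreasing on some half-line $[R,\infty)$. Then, for every $T>0$, $\varsigma>0$ and $x_0\in H$, no open-loop feedback control minimizes $J$.*

*Proof.* In (3.2) we have $\alpha=0$, the operator $P_t$ is diagonal, and $P_T=I$. Suppose that $u=-P\hat X$ is optimal. All moments of $u$ and $X$ are bounded.

Put $x^j=\langle X,e_j\rangle$ and $\tilde x^j=x^j-\hat x^j$. The likelihood factorizes, so the modes are conditionally independent given $\mathcal Y_t$. For $j>d$ we have $\tilde x^j=\langle Z,e_j\rangle$. For $j\le d$, the filtering equation [9] gives

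$$d\tilde x^j=-\lambda_j\tilde x^jdt+\varsigma\,d\langle W,e_j\rangle-k^j_t\,d\nu^j,\qquad k_t^j=\operatorname{Cov}_t(x_t^j,g_0(x_t^j)).$$

Fix $\Gamma\in\mathcal Y_{s_0}$ and $s_0<s<T$, and put $\delta=T-s$. Perturb $u$ on $(s,T]$ in the direction $\mathbf 1_\Gamma(1+\lambda_1(t-s))e_1$. The state variation is $\mathbf 1_\Gamma(t-s)e_1$. Both variations are $\mathcal Y$-adapted, hence orthogonal to $X-\hat X$. Only the likelihood contributes to the derivative of (3.2), and therefore

$$\int_s^T\mathbb E^u\big[\mathbf 1_\Gamma|P_t(X_t-\hat X_t)|^2N_t\big]dt=0,\qquad N_t=\int_s^t(\tau-s)\big(g_0'(x^1_\tau)-g_0'(\langle\bar X_\tau,e_1\rangle)\big)dB_\tau^1 .$$

The modes $j>d$ contribute zero. Since $N_t=O(\delta^{3/2})$ in $L^2$, Itô's formula gives, for $j\le d$,

$$\mathbb E^u\big[\mathbf 1_\Gamma(\tilde x^j_t)^2N_t\big]=-2\,\mathbf 1_{j=1}\int_s^t(\tau-s)\,\mathbb E^u\big[\mathbf 1_\Gamma k^1_\tau\operatorname{Cov}_\tau(x_\tau^1,g_0'(x_\tau^1))\big]d\tau+O(\delta^{5/2}).$$

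Insert this in the previous identity, divide by $\delta^3$, and let $s\uparrow T$. As $\Gamma$ and $s_0$ are arbitrary, $k_T^1\operatorname{Cov}_T(x_T^1,g_0'(x_T^1))=0$ almost surely.

Let $\pi_t$ be the conditional law of $x_t^1$. The measure $\pi_T$ is equivalent to a nondegenerate Gaussian law, so $k^1_T>0$. Adding a constant, assume that $g_0>0$, and define

$$R_k(t)=\iint(x-y)\big(g_0'(x)-g_0'(y)\big)\big(g_0(x)+g_0(y)\big)^k\,\pi_t(dx)\pi_t(dy).$$

We have shown that $R_0(T)=0$. The filtering equation gives

$$dR_k=D_k\,dt+\big(R_{k+1}-2\pi_t(g_0)R_k\big)d\nu^1,$$

where $D_k$ is bounded in $L^2$ and the stochastic integrand is continuous in $L^2$.

Suppose that $R_k(T)=0$. The stochastic integral over $[s,T]$ is orthogonal to $R_k(s)$, so its second moment is at most $\mathbb E^u|\int_s^TD_kdt|^2=O(\delta^2)$. Its integrand must then vanish at $T$, which gives $R_{k+1}(T)=0$. By induction, all $R_k(T)$ vanish almost surely.

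Put $\mu=g_0(R)+\sup g_0$, and choose $R'>R$ with $2g_0(R')>\mu$. On $[R,\infty)^2$, the integrand of $R_k$ is negative off the diagonal. Outside this square, $g_0(x)+g_0(y)\le\mu$. Therefore

$$R_k(T)\le K_1\mu^k-K_2\big(2g_0(R')\big)^k,$$

with random constants $K_1<\infty$ and $K_2>0$ independent of $k$. This is negative for large $k$, a contradiction. ∎

## 7. Concluding remarks

For the reaction–diffusion models considered here, open-loop feedback is optimal for every quadratic tracking problem only when the dynamics are affine and a displacement of the state merely rotates and shifts the sensor output. For any other nonconstant sensor or reaction term in this class, there is a cost for which computing that strategy exactly does not produce an optimal control.

The missing term can be seen in the maximum principle of [2]. There, the value of information enters the adjoint equation through the integrand of the remaining cost against the observation noise. For a plan fixed in advance, that integrand is zero. Step 2 of Proposition 4.2 measures what is lost by this omission.

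Our proofs do not cover multiplicative noise, noise that is degenerate on the measured averages, or reaction terms of polynomial growth such as the untruncated Nagumo nonlinearity. They also use the freedom to choose the reference control. Apart from Theorem 6.1, we have not classified the sensors for which open-loop feedback is optimal for one fixed cost.
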